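# A THRESHOLD AT INDEX TWO FOR THE EXTENDED DANTZIG-WOLFE METHOD ON THE CUBE

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashim extended the Dantzig-Wolfe method to general quadratic programming by allowing a multiplier to decrease. We show that the number of decreasing iterations is exactly the fall in the index, the number of negative eigenvalues of the reduced Hessian. We then take scaled problems on the $n$-dimensional unit cube and ask how soon the method reaches a complementary tableau with no multiplier below $-\varepsilon$. A non-degenerate run from index zero or one needs a number of iterations polynomial in $n$, $1/\varepsilon$ and the bit length of the data. From index two the method, with its own rule of choosing the most negative multiplier, can need more than $2^{n/24}$ iterations for $\varepsilon=1/100$. Thus two is the least starting index at which finite termination cannot be improved to a polynomial rate.

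## 1. Introduction

We consider the problem

$$\text{Minimize } f(x)=\tfrac12x^TGx+g^Tx\quad\text{subject to}\quad v=A^Tx-b\ge0, \tag{1.1}$$

with $G$ symmetric of order $n$, and write $a_i$ for the columns of $A$. Our main concern is the *scaled problem on the cube*, in which the constraints are $0\le x_j\le1$ and

$$|g_i|+\sum_j|G_{ij}|\le1\quad\text{for every } i. \tag{1.2}$$

Hashim [10] proved that a modification of the Dantzig-Wolfe method [3] finds a Kuhn-Tucker (KT) point of any bounded non-degenerate problem (1.1). The modification is that the entering multiplier is sometimes decreased. As a result the method accepts any feasible complementary tableau as a start, even a saddle point of a face. In this it differs from the inertia-controlling methods [7, 8], which begin with a positive definite reduced Hessian. We determine what this freedom can cost.

Exponential lower bounds for related methods go back to Klee and Minty [11]. Disser and Mosis [5] gave one on the cube for every pivot rule, with an objective of degree $n$. Bach, Disser, Huiberts and Mosis [1] gave one for a concave quadratic on a specially built polytope. These runs start at a vertex, and the steps are counted up to an exact solution. Upper bounds on pivots for some convex problems are in Han, Zhang and Pang [9].

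Finding an exact KT point on the cube is CLS-complete (Fearnley et al. [6]), and the hardness persists when $G$ has two negative eigenvalues [13]. An $\varepsilon$-approximate KT point, on the other hand, can be found in time polynomial in the input size and $1/\varepsilon$ (Ye [12]). Our lower bound is for this easy task, with constant $\varepsilon$. We also prove that no vertex start on a scaled problem on the cube can give such a bound. Our threshold concerns the reduced Hessian at the start, and the number of negative eigenvalues of $G$ itself is unrestricted.

Section 2 recalls the method. Section 3 identifies the decreasing iterations and proves the polynomial bounds for index zero and one. Section 4 constructs the example of index two.

## 2. Preliminaries

For a set $J$ of constraints let $L_J=\{y: a_i^Ty=0,\ i\in J\}$. Call $J$ *regular* if these $a_i$ are independent and the form $y^TGy$ is non-singular on $L_J$. The *index* of $J$ is the number of negative eigenvalues of that form. We write $J+p$ and $J-p$ for adding and removing an element.

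A complementary tableau consists of a regular set $I$ and a feasible $x$ with $v_i=0$ for $i\in I$ and $\nabla f(x)=\sum_{i\in I}\lambda_ia_i$. Its index is that of $I$, so a vertex has index zero. We call the tableau *$\varepsilon$-KT* if every $\lambda_i\ge-\varepsilon$.

A *cycle* of the method leads from one complementary tableau to the next. It chooses $q\in I$ with the most negative multiplier and puts $J=I$. Each iteration moves along the line of solutions of

$$\nabla f(x)=\sum_{i\in J}\lambda_ia_i,\qquad v_i=0\quad(i\in J-q). \tag{2.1}$$

The first iteration increases $v_q$. If $\lambda_q$ reaches zero, the cycle ends with active set $J-q$. If a slack $v_p$ blocks first, then $p$ joins $J$ and the next iteration is driven by $\lambda_p$.

Let $\alpha$ and $\beta$ be the rates of change of $v_q$ and $\lambda_q$ with $\lambda_p$. The rule of [10] increases $\lambda_p$ if $\alpha>0$ or $\alpha=0<\beta$. Otherwise it decreases $\lambda_p$, and we call the iteration *decreasing*. By (2.1) we have $df=\lambda_q\,dv_q$, so $f$ never rises. A run is *non-degenerate* if the basic slacks are positive at every tableau it meets.

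Call an iteration regular if its set $J$ is regular. In that case $x$ moves with $v_q$ along the unique vector $d$ such that

$$a_q^Td=1,\qquad a_i^Td=0\ \ (i\in J-q),\qquad Gd\perp L_J,$$

and $\lambda_q$ changes at the rate $\kappa=d^TGd$. Put $H=Z(Z^TGZ)^{-1}Z^T$, where the columns of $Z$ are a basis of $L_J$. If $v_p$ blocks this iteration, put

$$s=-a_p^Td>0,\qquad h=a_p^THa_p .$$

Substitution in (2.1) shows that the changes per unit of $\lambda_p$ in the next iteration are

$$\Delta x=\alpha d+Ha_p,\qquad \alpha=h/s,\qquad \beta=\kappa\alpha+s. \tag{2.2}$$

On the cube we name a bound after its variable. Replacing $x_j$ by $1-x_j$ if necessary, we take the bound under discussion to be $x_j\ge0$. The upper bounds use only two consequences of (1.2), and both survive this reflection:

$$\|G\|_2\le1,\qquad |\partial_jf|\le1\ \text{ on the cube}.$$

Let $C$ be the set of variables other than $x_q$ that are not held at a bound, and let $G_C$ be the corresponding principal submatrix. In a regular iteration $H$ is $G_C^{-1}$ padded with zeros, and

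$$d_C=-G_C^{-1}G_{Cq},\qquad \kappa=G_{qq}-G_{qC}G_C^{-1}G_{Cq}. \tag{2.3}$$

If $p\in C$ blocks, then

$$\det G_{C-p+q}=(\kappa h+s^2)\det G_C=s\beta\det G_C. \tag{2.4}$$

To see this, border $G_{C+q}$ with the unit vector $e_p$ and take the Schur complement of $G_C$.

## 3. The Index

We first show what a decreasing iteration does. The inertia calculations are of the kind used in [7, 8], where the case of index zero is familiar.

**Theorem 3.1.** *For any problem (1.1), the number of decreasing iterations between two complementary tableaux of a run equals the index of the first minus the index of the second.*

**Proof:** If a regular iteration ends the cycle, then $\kappa>0$. The new null space is the $G$-orthogonal sum of $L_J$ and the line through $d$, so the new tableau has the index of $J$. Suppose instead that a regular iteration is blocked by $v_p$, and put $y_0=Ha_p$. Then $y_0^TGy=a_p^Ty$ for all $y\in L_J$, and $y_0^TGy_0=h$. There are three cases.

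In the first case $h\ne0$. Then $L_J$ is the $G$-orthogonal sum of $L_{J+p}$ and the line through $y_0$, so $J+p$ is regular. Its index is unchanged if $h>0$ and is one less if $h<0$. By (2.2), the next iteration is decreasing exactly when $h<0$.

In the other two cases $h=0$. Then $\alpha=0$ and $\beta=s>0$, so $\lambda_p$ is increased. We call this iteration *singular*.

In the second case the singular iteration ends the cycle. The new null space consists of the vectors $y+(a_p^Ty/s)d$ with $y\in L_J$. The form on it is $y^TGy+\kappa(a_p^Ty)^2/s^2$. For every real $c$,

$$\det Z^T(G+ca_pa_p^T)Z=(1+ch)\det Z^TGZ\ne0 .$$

By continuity in $c$, the index is unchanged.

In the third case the singular iteration is blocked by $v_{p'}$, so $a_{p'}^Ty_0<0$. Now $L_{J+p}$ is the $G$-orthogonal complement in $L_J$ of the non-zero isotropic vector $y_0$. The space $L_{J+p+p'}$ is a complement of $y_0$ in $L_{J+p}$. Hence $J+p+p'$ is regular, with index one less than that of $J$.

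Per unit of $\lambda_{p'}$, the next move is $\Delta x=\alpha'd+y$, where $y\in L_J$ and $a_p^Ty=\alpha's$. Multiplying the change in (2.1) by $y_0^T$ gives

$$a_{p'}^Ty_0=y_0^TG\Delta x=\alpha's.$$

So $\alpha'<0$ and this iteration is decreasing. Induction on the iterations completes the proof. ∎

In particular, a run from a vertex is a run of the unmodified Dantzig-Wolfe method. We now bound the runs in which at most one decrease is available.

**Theorem 3.2.** *Consider a scaled problem on the cube, and let $0<\varepsilon\le1$.*

*(a) From index zero the method reaches an $\varepsilon$-KT tableau within $2n/\varepsilon^2$ cycles.*

*(b) Suppose that every non-zero principal minor of $G$ has absolute value at least $2^{-\Lambda}$, where $\Lambda\ge0$. A non-degenerate run from index one reaches an $\varepsilon$-KT tableau within $O(n^8(1+\Lambda)/\varepsilon^4)$ cycles.*

A cycle on the cube has at most $n+1$ iterations. For rational $G$ we may take $\Lambda$ to be its total bit length.

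Part (a) is a sufficient-decrease argument of the usual kind (compare [2]). That argument alone does not give (b), because $\kappa$ can then be very large. We first study the cycles in which this happens. Put

$$B=n^{3/2}/\varepsilon,\qquad \tau=1/(12B^3).$$

Call a cycle *short* if it starts at index one with $\lambda_q<-\varepsilon$, has no decreasing iteration, and increases $x_q$ by at most $\tau$.

In a short cycle $x_q$ cannot reach its other bound, so there are at most $n$ iterations. Fix one in which $\lambda_q$ rises by some $\ell\ge\varepsilon/n$, and call it the *main* iteration. Note that $1/B\le\ell\le1$. Let $C$ be its set of variables as in Section 2, and let $E=C+q$.

The matrix $G_E$ is non-singular and has one negative eigenvalue. For a regular main iteration this follows from $\kappa>0$. A singular one must end the cycle, and the second case above applies.

Put $R=G_E^{-1}$ and $r=Re_q$. The main iteration moves $x_E$ by $\ell r$ inside the cube, so

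$$\|r\|_2\le B,\qquad 0\le R_{qq}\le B\tau. \tag{3.1}$$

One eigenvalue of $R$ is $-\mu\le-1$, and the others are at least $1$. Let $\omega$ be the component of $e_q$ along the unit eigenvector for $-\mu$. Then $\frac12\ge R_{qq}\ge1-2\mu\omega^2$, and so $B^2\ge\mu^2\omega^2\ge\mu/4$. Thus

$$R+4B^2I\ \text{ is positive semidefinite.} \tag{3.2}$$

Let $D=|\det G_E|$, and let $\Pi$ be the product of all eigenvalues of $G_C$ except the least. We claim that

$$D\le\Pi\le2B^2D. \tag{3.3}$$

By interlacing and $\|G\|_2\le1$, the factors of $\Pi$ are positive and the left inequality holds. In the regular case let $-\theta$ be the least eigenvalue of $G_C$. Then $D=\kappa\theta\Pi$ and $\kappa=1/R_{qq}\ge12$, while

$$-\theta B^2\le r_C^TG_Cr_C=(G_{qq}-\kappa)/\kappa^2\le-1/(2\kappa).$$

In the singular case $r_C$ spans the kernel of $G_C$ and $G_{qC}r_C=1$, which gives $D=\Pi/\|r\|_2^2$. The right inequality follows in both cases.

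**Theorem 3.3.** *Take two consecutive short cycles, and mark the quantities of the second by primes. Then $C'$ is a proper subset of $E$. If $C'=E-p$ with $p\ne q$, then $\Pi'\ge2\Pi$.*

**Proof:** Only $x_{q'}$ is released between the two main iterations, so $C'\subseteq E$. By (2.3) and (3.2), an iteration of the second cycle whose set of variables is $E$ has

$$\kappa\le1+4B^2\le5B^2. \tag{3.4}$$

A regular main iteration has $\kappa\ge12B^2$ by (3.1). Hence $C'\ne E$.

Now let $C'=E-p$ with $p\neq q$. By (3.3) it suffices to prove $D'\ge4B^2D$. Suppose the contrary. Computing $\det G_{C'}$ in two ways gives

$$R_{pp}=R'_{q'q'}D'/D\le 4B^3\tau=\tfrac13 .$$

By interlacing, the principal submatrix of $R$ on $\{p,q\}$ has an eigenvalue at least $1$. Its diagonal entries lie in $[0,\frac13]$, so $|R_{pq}|\ge\frac12$.

Suppose that $x_p$ blocked the first main iteration. A blocked singular iteration is followed by a decrease, so the iteration was regular. But then $h=R_{pp}-R_{pq}^2/R_{qq}<0$, which also forces a decrease.

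Hence the first cycle ends with its main iteration. The variable $x_p$ blocks the first iteration of the second cycle, and the iteration after that is the main one. Let $d,\kappa,s,\alpha,\beta$ refer to this blocking as in (2.2). Let $t_0,t_1$ be the increases of $x_{q'}$ in these two iterations, and let $\lambda_p>0$ be the multiplier reached at the end of them. Then $t_1=\alpha\lambda_p$ and $\ell'=\beta\lambda_p$. We show that

$$\lambda_p\le4B\tau. \tag{3.5}$$

If $R_{pq}\ge\frac12$, the first main iteration raised $x_p$ by at least $1/(2B)$. At the start of the second cycle $x_p=st_0$, so

$$\frac{\lambda_p}{2B}\le st_0\lambda_p=t_0\ell'-\kappa t_0t_1\le t_0+t_1\le\tau .$$

Here we used that $\kappa t_0$ is a change of $\lambda_{q'}$ within $[-1,0]$.

If $R_{pq}\le-\frac12$, we follow $x_q$ instead. It starts the second cycle at a value at most $\tau$, and $|d_q|=|r^TG_{Eq'}|\le B$. By (2.2), its value after the second main iteration satisfies

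$$0\le x_q\le\tau+B\tau-\lambda_p/2.$$

This proves (3.5) in both cases.

It follows that $\beta=\ell'/\lambda_p\ge3B$. Also $0\le\alpha/\beta=R'_{q'q'}\le B\tau$, so (3.4) gives $s=\beta-\kappa\alpha\ge\beta/2$. By (2.4),

$$D'/D=s\beta\ge9B^2/2,$$

which is a contradiction. ∎

**Proof of Theorem 3.2.** Consider a cycle with no decreasing iteration that starts with $\lambda_q<-\varepsilon$ and increases $x_q$ by $t$. Each blocking with $h>0$ replaces $\kappa$ by $\beta/\alpha=\kappa+s^2/h$, and a singular iteration can only come last. So $\lambda_q$ is a convex non-positive function of $x_q$ on $[0,t)$. Since $df=\lambda_q\,dx_q$, the cycle lowers $f$ by at least $\varepsilon t/2$. The range of $f$ on the cube is at most $n$.

At index zero no iteration is decreasing, and (2.3) gives $\kappa\le1$. A singular iteration then occurs only when $x_q$ reaches its other bound. Hence $t\ge\varepsilon$, and (a) follows.

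For (b), by Theorem 3.1 and part (a) it suffices to count the cycles before the one containing the first decrease. At most $2n/(\varepsilon\tau)=24n^{11/2}/\varepsilon^4$ of them are not short. We show that there are at most $n^2(1+\Lambda)$ consecutive short cycles.

Along such a sequence $|C|$ never increases, by Theorem 3.3, so it takes at most $n$ values. While $|C|$ is constant, every change of $C$ at least doubles $\Pi$. Since $2^{-\Lambda}\le D\le\Pi\le1$, there are at most $\Lambda$ such changes for each value of $|C|$.

Finally suppose that $C'=C$. Then the first of the two cycles ends with free set $C+q$, and $x_q$ blocks the next iteration. As above, $x_q$ stays at most $\tau+B\tau<1$, so it returns to the bound that it left. Thus, in a string of cycles with the same $C$, the tableau ending each cycle but the last is determined by $q$. These tableaux are distinct, because $f$ falls strictly in each non-degenerate cycle. Since $C$ is non-empty, the string has at most $n$ cycles. This proves (b). ∎

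## 4. The Example

Theorem 3.2 fails at the next index.

**Theorem 4.1.** *Let $N\ge8$ and $n=24N$. There is a scaled problem on the cube, with rational entries of $O(n)$ bits, and a complementary tableau of index two from which each of the first $2^{N}$ cycles starts with $\lambda_q<-1/100$. These cycles are non-degenerate, the choice of $q$ in them is unique, and they contain no decreasing iteration.*

The example is a binary counter travelling round a ring. Only three variables are free at each complementary tableau. In each cycle $x_q$ moves very little, while one free variable crosses almost the whole cube. **Part 1** defines the problem and **Part 2** follows the run.

**Part 1:** Put

$$W=2N+2,\qquad \delta=4^{-N},\qquad \rho=\tfrac32\delta^2 .$$

The *cells* are the integers modulo $6N$, and cell $j$ has *place* $i=\lfloor j/2\rfloor \bmod N$. A *symbol* is a pair $s=(s_1,s_2)$ of bits, read as an old digit and an incoming carry. Its output bit $o(s)$ and carry bit $c(s)$ are defined by $s_1+s_2=o(s)+2c(s)$. There is a variable $x_{j,s}$ for each cell and symbol, and we put $S_j=\sum_sx_{j,s}$.

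The following pairs of variables *conflict*:

- two different variables of one cell;
- $x_{j-2N,s'}$ and $x_{j,s}$, if $s_1\ne o(s')$;
- $x_{j-2,s'}$ and $x_{j,s}$, if $j$ has positive place and $s_2\ne c(s')$, or if $j$ has place zero and $s_2\neq1$.

Let $\Psi$ be twice the sum of the products of the conflicting pairs. With $i$ the place of $j$, define

$$\Phi=\sum_jS_j\,(S_{j+1}-2S_{j+2}+S_{j+W-1}+S_{j+W+2}),$$

$$X_j=N2^i\sum_so(s)x_{j,s},\qquad Y_j=\sum_s\big(N2^{i+1}c(s)+i+1-N\big)x_{j,s},$$

$$V=\sum_j\big[X_j(1-S_{j+2N})+Y_j(1-S_{j+2})\big],\qquad T=2V-\sum_jS_j .$$

The objective is

$$f=\Phi+\Psi+\frac\delta2\sum_{j,s}x_{j,s}(1-x_{j,s})-\Big(\frac\delta2-\rho\Big)T. \tag{4.1}$$

The function $T$ will count the steps of the counter. Terms that vanish at the vertices were used to adjust slopes in [5], and the third term serves that purpose here.

Call $f-\Phi-\Psi$ the *small part*. Each row of its Hessian has diagonal entry $-\delta$ and at most $16$ other non-zero entries, each of size at most $\eta=\delta N2^N\le\frac1{32}$. Its linear coefficients have size at most $\delta+2\eta$. So it contributes at most $18\eta+2\delta<0.6$ to each sum in (1.2), and to each partial derivative on the cube.

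The functions $\Phi$ and $\Psi$ contribute at most $40$ and $38$ to those sums. Hence $f/80$ is scaled. Scaling does not affect the run, so we work with $f$.

For $0\le M\le2^N-2$, $0\le i<N$ and $j\in\{2(MN+i),\,2(MN+i)+1\}$, let $s^j$ consist of digit $i$ of $M$ and the carry into place $i$ when $1$ is added to $M$. The carry into place zero is $1$.

A *window* $[l,k]$ is the vertex at which $x_{j,s^j}=1$ for $l\le j\le k$ and all other variables vanish. Its length is required to be $k-l+1=W+\gamma$ with $\gamma\in\{0,1\}$. The *next* window is $[l,k+1]$ if $\gamma=0$, and $[l+1,k]$ if $\gamma=1$. Starting from $[1,W]$, more than $2^N$ successive windows satisfy $k+2<2N(2^N-1)$. Fix one of them.

Counting the occupied cells at distances $1$, $2$, $W-1$ and $W+2$ from $j$ gives, at this window,

$$\frac{\partial\Phi}{\partial S_j}=\begin{cases}0,& j\in\{l-1,\ l,\ k,\ k+1\},\\ \gamma-1,& j\in\{l-2,\ k+2\},\\ \gamma,& j\in\{l+1,\ k-1\},\\ -2,& l+2\le j\le k-2.\end{cases} \tag{4.2}$$

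The derivative is non-negative at all other cells. We also have

$$\frac{\partial T}{\partial x_{j,s}}=\begin{cases}-1,& l-2\le j\le l+1,\ \text{any } s,\\ +1,& k-1\le j\le k+2,\ s=s^j.\end{cases} \tag{4.3}$$

Indeed, in the first case the cells $j+2$ and $j+2N$ are occupied, while $j-2$ and $j-2N$ are empty. So the derivative of $V$ is zero. In the second case the opposite holds, and $X_{j-2N}=N2^is_1$. The derivative of $V$ is therefore

$$N2^is_2+i+1-N-Y_{j-2}.$$

For $i>0$ we have $Y_{j-2}=N2^is_2+i-N$. For $i=0$ we have $s_2=1$ and $Y_{j-2}=0$, because the counter has not overflowed. The derivative of $V$ is $1$ either way, and (4.3) follows.

The variables $x_{j,s^j}$ with $l-1\le j\le k+2$ do not conflict with one another. Every other variable of an occupied cell, or of cell $k+2$, conflicts with a variable equal to $1$.

**Part 2:** Write $z_j=x_{j,s^j}$, and introduce four local coordinates at the window:

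| | $u$ | $y$ | $w$ | $t$ |
|---|---|---|---|---|
| $\gamma=0$ | $z_{l-1}$ | $z_{k+1}$ | $1-z_l$ | $z_{k+2}$ |
| $\gamma=1$ | $1-z_k$ | $1-z_l$ | $z_{k+1}$ | $1-z_{l+1}$ |

Thus $u$ undoes the last change of window, and $y,w,t$ make the next three changes. The coordinates $(u,y,w)$ of the next window are the present $(1-y,w,t)$.

On the face spanned by these four coordinates, $\Psi$ vanishes. The four cells are at mutual distances in $\{1,W-1,W,W+1,W+2\}$, so $T$ is affine there. By (4.2) and (4.3), for both values of $\gamma$,

$$f=\text{const}-t-uw+yt+ut+(\delta-\rho)u+\rho(y+w+t)-\frac\delta2(u^2+y^2+w^2+t^2).$$

Its partial derivatives are

$$\begin{aligned}f_u&=\delta-\rho-\delta u-w+t,& f_y&=\rho-\delta y+t,\\ f_w&=\rho-\delta w-u,& f_t&=\rho-\delta t-1+y+u.\end{aligned} \tag{4.4}$$

The *standard tableau* of the window has $u,y,w$ free, with every other variable at its value in the window. Solving $f_u=f_y=f_w=0$ at $t=0$ gives

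$$u_0=\frac{\delta^2(1+3\delta)}{2(1-\delta^2)},\qquad y_0=\frac{3\delta}2,\qquad w_0=\frac{\rho-u_0}{\delta}.$$

These numbers are positive, $u_0<\delta^2$, and their sum is less than $4\delta$. The reduced Hessian has eigenvalues $-\delta$ and $-\delta\pm1$. So this is a feasible complementary tableau of index two.

**Theorem 4.2.** *From the standard tableau of such a window, the method releases $t$ and reaches the standard tableau of the next window in two iterations.*

**Proof:** The multiplier of $t$ is

$$\lambda_q=-1+\rho+y_0+u_0<-0.9. \tag{4.5}$$

We show that every other multiplier is larger. Call the variables of cell $l-2$ *rivals* if $\gamma=0$, and call $z_{k-1}$ the rival if $\gamma=1$.

Take a held variable that is neither $t$ nor a rival. By (4.2) and the description of the conflicts, the derivative of $\Phi+\Psi$ as this variable leaves its bound is non-negative at the window. The Hessian entries of $\Phi+\Psi$ have size at most $2$. So the multiplier of this variable at the standard tableau is at least $-8\delta-0.6>-0.7$.

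Now let $v$ be the distance of a rival from its bound. At the standard tableau $\partial\Psi/\partial v\ge0$. By (4.2) and (4.3), the derivative of $f-\Psi$ with respect to $v$ at the window is $-1+\delta-\rho$. Its mixed derivatives with $u$, $y$ and $w$ are $1$, $1$ and at least $2-\eta$, respectively. The multiplier of the rival is therefore at least

$$-1+\delta-\rho+u_0+y_0.$$

This exceeds (4.5), since $\delta>2\rho$. Hence $t$ is the unique choice.

As $t$ increases, (4.4) gives

$$u=u_0-\frac{\delta t}{1-\delta^2},\qquad y=\frac{\rho+t}{\delta},\qquad w=\frac{\rho-u}{\delta}.$$

So $u$ reaches zero at $t=\delta(1+3\delta)/2$, where $y=\frac12+3\delta$ and $w=y_0$. Up to that point $y,w,t$ meet no new bound, and $\lambda_q=f_t\le\rho-\frac12+3\delta+\delta^2<0$. Thus $u$ alone blocks.

The Hessian in $(y,w)$ is $-\delta I$, which still has index two. By the proof of Theorem 3.1, the next iteration is regular and is not decreasing. In it $t$ continues to increase, with

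$$w=y_0,\qquad y=\frac{\rho+t}{\delta},\qquad \lambda_q=\rho-\delta t-1+y.$$

Here $\lambda_q$ increases at the rate $1/\delta-\delta>0$. The equations of the standard tableau say that $\rho+w_0=\delta(1-u_0)$ and $\rho-\delta w_0=u_0$. So $\lambda_q$ vanishes at $t=w_0$, where $y=1-u_0<1$, and nothing blocks earlier. The cycle ends with

$$(1-y,\ w,\ t)=(u_0,\ y_0,\ w_0),$$

which is the standard tableau of the next window. ∎

**Proof of Theorem 4.1.** Take the objective $f/80$ and start at the standard tableau of $[1,W]$. Apply Theorem 4.2 to the successive windows. By (4.5), each cycle starts with $\lambda_q<-0.9/80<-1/100$. ∎

On the same problem, every vertex start reaches a $\frac1{100}$-KT tableau within $20000\,n$ cycles, by Theorem 3.2(a). Examples of any larger fixed index are obtained by adding separate free variables with terms $-\frac14(x_j-\frac12)^2$.

The small coefficients in (4.1) are not essential. Deligkas, Fasoulakis and Ioannidis [4] replace a dyadic monomial by a chain of variables with bounded coefficients. We use that idea with a positive definite chain, which preserves the index.

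**Theorem 4.3.** *For infinitely many $n$ there is an unscaled problem on the cube, with integer data of absolute value $O(\log n)$, and a start of index two from which $2^{\Omega(\sqrt{n/\log n})}$ successive cycles start with $\lambda_q<-2$.*

**Proof:** Each monomial of the small part is a sum of $O(\log N)$ terms $\pm2^{-m}\xi\xi'$. Here $1\le m\le4N+1$, and each of $\xi,\xi'$ is a variable or the constant $1$.

The matrix $K=(2^{-|i-j|})_{0\le i,j\le m}$ is positive definite. Indeed, $3K^{-1}$ is tridiagonal, with diagonal $4,5,\dots,5,4$ and off-diagonal entries $-2$. Put $c=\xi e_0\mp\xi'e_m$, and replace the term by

$$\tfrac12\zeta^TK^{-1}\zeta-c^T\zeta+\tfrac12(\xi^2+\xi'^2),$$

with new variables $\zeta\in[-4,4]^{m+1}$. This expression is stationary in $\zeta$ only at $\zeta=Kc\in[-2,2]^{m+1}$, and its value there is $\pm2^{-m}\xi\xi'$.

Start with all new variables free. They never block, and eliminating them from (2.1) gives the original equations. Their block of the Hessian is positive definite, so the index is unchanged.

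Finally substitute $\zeta_i=8\zeta_i'-4$ and multiply the objective by $3$. There are $O(N^2\log N)$ variables, the data are integers of size $O(\log N)$, and (4.5) gives $\lambda_q<-2$ for $2^N$ cycles. ∎

The lower bounds concern the most-negative-multiplier rule prescribed in [10], and we make no claim about other rules at index two. The proof of Theorem 3.2 applies to any rule that chooses a multiplier below $-\varepsilon$ whenever one exists. We do not know whether the dependence on $\Lambda$ in part (b) can be removed.
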